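# Signed Subsidy Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experiment randomizes subsidies for $K$ mutually exclusive programs across finitely many arms. Which policies can it evaluate, and which of them is best? We allow any menu of lotteries over finitely many program–subsidy pairs, and we leave potential outcomes and risk attitudes unrestricted. The welfare of such a policy is point identified in every population if and only if the policy acts on each individual as a weighted average of the arms, with weights whose distribution function is nondecreasing and supermodular. With one or two programs the weights are nonnegative, so the best arm is optimal among all identified policies. With three or more they can be negative, and we characterize the designs in which an identified policy can beat every arm.

Three welfare results follow when subsidy costs are omitted. First, if choices are additive in money, valuations have a density and nobody opts out, identified policies generate, up to approximation, exactly the assignment rules that are gross-substitutes demand systems. Second, consider a logit Roy model with bounded gains, three or more providers of one treatment, and a marginal treatment effect that changes sign. There, a policy that uses one coin toss strictly exceeds the first-best welfare of Chen and Xie (2022). Third, with many providers, there are positively selected populations in which subsidies capture almost none of the full-information gain and an identified policy captures almost all of it.

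## 1 Introduction

Governments often subsidize several alternatives at once. A job seeker may choose among training courses, a parent among childcare centers, and a household among health products. The choice reflects private information about the benefit, so the design of a subsidy affects who is treated as well as how many.

Chen and Xie (2022) make this point precise for a single program, using the *marginal treatment effect* (MTE). Omitting costs, they show that the optimal subsidy does at least as well as a mandate. Under positive selection it attains the *first-best* welfare, which is what a policy-maker could achieve by observing each individual's resistance to treatment. They also show that the welfare of a subsidy is identified whenever that subsidy appears in the data.

Subsidies and mandates are only two of the available policies. A policy-maker could also ask applicants to rank the programs, to bid for them, or to choose among lotteries. Such procedures may extract more private information, but a subsidy experiment has never tried them. This paper determines which of them the experiment can evaluate, and whether any of those improves on a subsidy.

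The answer is a class of policies that we call *signed subsidy rules*. Under a signed rule, the probability that an individual ends up with a given program and subsidy is a weighted average of her choices in the experimental arms. The weights are common to all individuals and satisfy finitely many linear inequalities. Theorem 1 shows that these are exactly the identified policies, among all menus of lotteries over a finite set of offers, when outcomes and risk attitudes are unrestricted. The welfare of a signed rule is the same weighted average of the arms' welfare levels. The best identified policy therefore solves a linear program whose only data inputs are intention-to-treat means.

Some weights can be negative. Suppose there are three programs and the experiment tries each combination of three vouchers. Let an applicant name her preferred option when all three vouchers are available, and toss a coin. On heads she receives it. On tails the voucher she named, if any, is withdrawn and she chooses again. The welfare of this policy is

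$$
\tfrac12\left(S_{110}+S_{101}+S_{011}-S_{111}\right),
$$

where $S_{110}$ is welfare in the arm with the first two vouchers, and so on. This number can exceed the welfare of all eight arms. It is also the only further number that the policy-maker needs to compute in this design.

Proposition 1 determines the designs in which negative weights are possible. They never are with one or two programs. In the setting of Chen and Xie, with finitely many arms, the best tested subsidy is thus optimal among all identified policies. With three or more programs, this guarantee fails in every factorial design that varies all the subsidies.

We then study what signed rules can achieve, omitting subsidy costs as Chen and Xie do in their welfare comparisons.

- In the additive random utility model, with continuously distributed valuations and no opting out, signed rules generate the gross-substitutes assignment rules, up to approximation (Proposition 2).
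- In a logit Roy model with bounded gains and at least three providers of one treatment, selection is positive. If the MTE changes sign, the optimal subsidy attains Chen and Xie's first-best welfare, and a coin-toss policy strictly exceeds it (Proposition 4).
- For every $\varepsilon\in(0,1)$, there is a positively selected population with $O(\varepsilon^{-6})$ providers in which no subsidy vector captures more than a share $\varepsilon$ of the full-information gain. A signed rule captures a share of at least $1-\varepsilon$ (Proposition 5).

The rest of this section discusses related work. Section 2 sets up the model, and Section 3 characterizes the identified policies. Section 4 studies their welfare properties, and Section 5 concludes. The proofs are in Appendix A.

### 1.1 Connection to the literature

This paper belongs to the literature on treatment choice (Manski, 2004; Kitagawa and Tetenov, 2018). Chen and Xie (2022) and Liu (2026) use the MTE framework of Heckman and Vytlacil (2005) to study policies that set the value of an instrument. Ida et al. (2022) study who should be allowed to choose a binary treatment, and Kido (2023) derives the optimal strategy-proof assignment of two treatments. Kido (2023) and Kaji (2026) also design experiments that elicit preferences. Here the experiment only posts subsidies, and the class of policies is derived from the requirement of identification.

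A second literature characterizes the parameters that discrete instruments identify (Heckman and Pinto, 2018; Navjeevan, Pinto and Santos, 2023; Goff, 2024). Its main tool is a row-space condition on response types, which also supplies the first step of our converse. Signed sums of choice probabilities go back further, to the theory of random utility (Falmagne, 1978). We ask which identified quantities are the welfare of a policy that individuals will follow.

The closest work in mechanism design is Ma (2023). He studies a seller who has fixed prices and knows the distribution of buyers' rankings. He shows that monotone submodular functions correspond to lotteries that are incentive compatible in the sense of stochastic dominance. He also shows that "top-$k$" lotteries can earn more than any assortment. The coin-toss policy above is a top-2 lottery. The idea that such lotteries can beat deterministic menus is therefore not new here. Neither is the incentive argument in part (a) of Theorem 1, which rests on the greedy algorithm of Edmonds (1970). Related results appear in Gibbard (1977), Ashlagi and Shi (2016) and, with money, Hoefer, Kesselheim and Vöcking (2013).

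That literature assumes that mechanisms use only ordinal information, or justifies the assumption by robustness (Carroll, 2018). We allow mechanisms to use cardinal information. The new conclusion is that identification of a single number, mean welfare, forces a mechanism to be ordinal. It also forces the entire lottery, including payments, to be a signed average of the arms that were actually run.

Two of the welfare results draw on known distinctions. Gross substitutability is weaker than additive random utility (McFadden, 1981; Feng, Li and Wang, 2018). Matroid rank functions can be far from coverage functions (Balcan and Harvey, 2011; Devanur et al., 2013). Propositions 2 and 5 show what these distinctions imply for subsidy experiments.

## 2 The Model

The analysis is conditional on observed covariates, which we suppress. Personalized rules are obtained by applying the results at each covariate value.

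### 2.1 Data-generating process: subsidies for several programs

There are $K\ge1$ programs, labeled $1,\dots,K$. Treatment $0$ means taking no program. An individual takes exactly one treatment and has potential outcomes $Y_0,\dots,Y_K$. Subsidies affect outcomes only through the treatment taken.

The subsidy for program $j$ lies in a finite set $T_j\subset\mathbb R$, which may be arbitrarily large and may include fees. We set $T_0=\{0\}$. A payment for staying untreated can be listed as a separate program.

An *offer* is a pair $(j,t)$ with $t\in T_j$, and $A$ is the set of offers. The action space of subsidy vectors is $\mathcal Z^p=T_1\times\cdots\times T_K$. Every vector $z$ is given the additional coordinate $z_0=0$, and inequalities between vectors are coordinatewise.

An individual has a von Neumann–Morgenstern utility $u\in\mathbb R^A$. Facing the subsidy vector $z$, she takes the treatment

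$$
D(u,z)=\arg\max_{0\le j\le K}u(j,z_j).
$$

**Assumption 1 (Preferences).** The utility $u$ belongs to a known domain $\mathcal U$, which is one of the following.

- The *unrestricted domain* consists of all $u$ that have no ties and are strictly increasing in the subsidy for each program.
- The *additive domain* consists of those $u$ in the unrestricted domain that rank offers in the same order as $v_j+t$, for some $v\in\mathbb R^{K+1}$.

The additive domain is the usual selection model for unordered treatments (Heckman, Urzua and Vytlacil, 2008). The unrestricted domain also allows income effects. Neither restricts attitudes to risk. When $K=1$, both give the threshold-crossing model of Chen and Xie.

A *population* is a joint distribution of $(u,Y_0,\dots,Y_K)$. Preferences and outcomes may be arbitrarily dependent. The experiment has a nonempty set of arms $\mathcal Z\subseteq\mathcal Z^p$.

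**Assumption 2 (Random Assignment).** The assigned arm $Z$ has support $\mathcal Z$ and is independent of $(u,Y_0,\dots,Y_K)$.

**Assumption 3 (Moment Existence).** $\mathbb E|Y_j|<\infty$ for every $j$.

The data are the distribution of $(Y,D,Z)$, where $D=D(u,Z)$ and $Y=Y_D$. Assumptions 1–3 are maintained throughout.

### 2.2 Policies and counterfactual outcomes

The policy-maker may use any application procedure that ends in a possibly random offer. Such a procedure gives the individual a choice among lotteries on $A$. We therefore define a *policy* as a measurable map $p$ from $\mathcal U$ to lotteries on $A$ such that

$$
u\cdot p(u)\ \ge\ u\cdot p(u')\qquad\text{for all }u,u'\in\mathcal U. \tag{1}
$$

This includes subsidies, mandates and bidding procedures. A policy may pay amounts that the experiment never tried, but its payments do not depend on the realized outcome. We assume that the population is invariant to the policy.

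Let $c(j,t)$ be the known cost of the offer $(j,t)$. The voucher cost is $c(j,t)=t$. The welfare of a policy is

$$
S(p)=\mathbb E\Big[\sum_{(j,t)\in A}p(u)(j,t)\,\big(Y_j-c(j,t)\big)\Big].
$$

We write $S(z)$ for the welfare of posting the subsidy vector $z$. If $z$ is an arm, then $S(z)=\mathbb E[Y-c(D,z_D)\mid Z=z]$.

A policy is *identified* if any two populations that generate the same data give it the same welfare.

To show that failures of identification are not confined to special cases, we use one more definition. A population is *interior* if outcomes are binary, every ranking of offers allowed by $\mathcal U$ has positive probability, and each $Y_j$ is nondegenerate given each ranking.

## 3 Optimal Identified Policies

### 3.1 Signed subsidy rules

Let $\mu$ assign real weights to the arms, with $\sum_z\mu(z)=1$. We write $\mu\{\cdot\}$ for the total weight of a set of arms. Define

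$$
p^\mu(u)(j,t)=\mu\{z:\ D(u,z)=j,\ z_j=t\}. \tag{2}
$$

If the weights are nonnegative, $p^\mu$ draws an arm at random and lets the individual choose. For general weights, $p^\mu(u)$ need not be a lottery.

We call $\mu$ *admissible* if

$$
\mu_{ij}(a)\equiv\mu\{z:\ z\le a,\ z_i=a_i,\ z_j=a_j\}\ \ge\ 0 \tag{3}
$$

for all $a\in\mathcal Z^p$ and all distinct $i,j\in\{0,\dots,K\}$. In that case $p^\mu$ is a *signed subsidy rule*.

By Lemma A.1, admissibility is equivalent to the distribution function $F_\mu(a)=\mu\{z\le a\}$ being nondecreasing and supermodular. A probability distribution requires nonnegative mixed differences of every order up to $K$. Admissibility requires them only up to order two.

**Example 1 (Shortlist).** Let $K\ge2$, and give each program a high and a low subsidy. Let $z^H$ be the vector of high subsidies, and let $z^{(k)}$ be $z^H$ with the subsidy for program $k$ lowered. Set

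$$
\mu(z^{(k)})=\tfrac12\quad(k=1,\dots,K),\qquad \mu(z^H)=1-\tfrac K2. \tag{4}
$$

Any sum in (3) that includes $z^H$ also includes at least $K-2$ of the other arms, so $\mu$ is admissible.

Under $p^\mu$, the individual names her preferred offer at $z^H$. With probability one half she receives it. Otherwise the subsidy for the named program, if any, is lowered and she chooses again. We call this rule the *shortlist*. The weight on $z^H$ is negative when $K\ge3$.

### 3.2 Characterization of identified policies

**Theorem 1 (Identified Policies Are Signed Subsidy Rules).** *Under Assumptions 1–3, the following hold on either preference domain.*

*(a) If $\mu$ is admissible, then $p^\mu$ is a policy. For every $u$, the lottery $p^\mu(u)$ first-order stochastically dominates every $p^\mu(u')$ in the ranking of $u$. The policy is identified, and*

$$
S(p^\mu)=\sum_{z\in\mathcal Z}\mu(z)S(z). \tag{5}
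$$

*(b) If a policy $p$ is not of the form $p^\mu$ for admissible weights on $\mathcal Z$, then it is not identified. Moreover, for every interior population, there are two populations that generate its data and give $p$ different welfare.*

Part (a) implies that an applicant needs to know only her ranking of the offers. Her best report does not depend on her attitude to risk. By (2), she receives only offers that she would have chosen in some arm, so she never prefers to walk away untreated.

Part (b) rests on the following argument. Identification requires the probability of remaining untreated to be a linear combination of the decisions to remain untreated in the arms. That probability is also the derivative of the individual's expected utility with respect to the value of no treatment. Integrating the derivative recovers her expected utility at every $u$. Differentiating in the other directions then recovers her entire lottery. Finally, the incentive constraints between neighboring rankings give (3).

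Let $S^*_{\mathrm{id}}$ be the highest welfare among identified policies.

**Corollary 1 (Optimal Identified Policy).** *We have*

$$
S^*_{\mathrm{id}}=\max\Big\{\sum_z\mu(z)S(z):\ \sum_z\mu(z)=1\text{ and (3) holds}\Big\}. \tag{6}
$$

*Suppose further that every ranking allowed by $\mathcal U$ has positive probability. Suppose also that the policy-maker knows only the take-up rates and the mean outcomes by arm and treatment, and places no bounds on outcomes. Then a solution of (6) maximizes worst-case welfare among all policies, identified or not.*

The feasible set in (6) is a polytope that depends only on the design. Replacing $S(z)$ by an estimate $\hat S(z)$ loses at most $2\max_\mu\|\mu\|_1\max_z|\hat S(z)-S(z)|$. For a fixed design with finite outcome variances, sample means therefore give regret of order $n^{-1/2}$ in the sample size $n$.

### 3.3 When the best arm is optimal

Call an arm $z$ *covered* if, for every two distinct $i,j\in\{0,\dots,K\}$, some other arm $z'\le z$ has $z'_i=z_i$ and $z'_j=z_j$.

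**Proposition 1 (Optimality of the Best Arm).**

*(a) If no arm is covered, then all admissible weights are nonnegative, and $S^*_{\mathrm{id}}=\max_{z\in\mathcal Z}S(z)$ in every population. This is always the case when $K\le2$.*

*(b) If some arm is covered, then $S^*_{\mathrm{id}}>\max_{z\in\mathcal Z}S(z)$ in some population. This applies to every full factorial design with $K\ge3$ and at least two subsidy levels per program.*

*(c) In the full factorial design with three programs and two levels each,*

$$
S^*_{\mathrm{id}}=\max\Big\{\max_{z\in\mathcal Z}S(z),\ \ \tfrac12\big[S(z^{(1)})+S(z^{(2)})+S(z^{(3)})-S(z^H)\big]\Big\}.
$$

In part (c), the shortlist acts as a ninth arm of an eight-arm experiment. If the arm means are estimated independently and with equal variance, the estimate for the ninth arm has that same variance.

### 3.4 Numerical illustration

Three providers deliver the same treatment, and nobody enrolls without a voucher. Half of the population would use a voucher at exactly one provider and has a net gain of $-1$ from treatment. The other half would use a voucher at exactly two providers and has a net gain of $+1$. Within each group, the acceptable providers are uniformly distributed.

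| Policy | Take-up if harmed | Take-up if helped | Welfare gain |
|---|---|---|---|
| No voucher | $0$ | $0$ | $0$ |
| Voucher at one provider | $1/3$ | $2/3$ | $1/6$ |
| Vouchers at two providers | $2/3$ | $1$ | $1/6$ |
| Vouchers at three providers | $1$ | $1$ | $0$ |
| Shortlist | $1/2$ | $1$ | $1/4$ |

A posted subsidy asks only whether some subsidized provider is acceptable. The shortlist also responds to how many providers are acceptable. Here this raises the gain by one half.

## 4 Welfare Properties of Signed Subsidy Rules

In this section preferences are defined for all real subsidies, so that $S(z)$ is defined on $\mathbb R^K$. Each signed rule still uses finitely many arms, and it is identified by any experiment that includes them. We set $c=0$, except in Proposition 3.

### 4.1 Signed rules generate gross substitutes

Suppose that individuals rank program offers by $v_j+t$, where $v\in\mathbb R^K$ has a density, and rank treatment $0$ last. This describes a setting in which everyone must enroll somewhere. Let $m_j(v)=\mathbb E[Y_j\mid v]$. The differences $m_j(v)-m_k(v)$ are the marginal treatment effects.

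Let $\mathcal G$ be the set of convex, nondecreasing, submodular functions $U:\mathbb R^K\to\mathbb R$ that satisfy $U(v+s\mathbf 1)=U(v)+s$ for all real $s$. The gradient $x(v)=\nabla U(v)$ exists almost everywhere and is a vector of assignment probabilities. When $U$ is smooth, submodularity says that $\partial x_i/\partial v_j\le0$ for $i\ne j$. Thus $\nabla U$ is a demand system with gross substitutes.

**Proposition 2 (Characterization of Attainable Welfare).** *Under the conditions of this subsection, every signed rule assigns programs according to $\nabla U$ for some $U\in\mathcal G$. Conversely, for every $U\in\mathcal G$, the gradient $\nabla U$ is an almost-everywhere limit of the assignments of signed rules. Hence, when $c=0$, the supremum of $S^*_{\mathrm{id}}$ over all finite action spaces and experiments equals*

$$
\sup_{U\in\mathcal G}\ \mathbb E\big[m(v)\cdot\nabla U(v)\big].
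$$

The approximation is explicit. With $U(0)=0$, take the weights whose distribution function is $-U(-a)/M$ on a fine grid in $[0,M]^K$, and let $M$ grow.

Randomizing over subsidy vectors gives only functions of the form $U(v)=\mathbb E_z\max_j(v_j+z_j)$. Their mixed derivatives obey sign restrictions of every order up to $K$ (McFadden, 1981). Signed rules remove all of those above the second order.

### 4.2 Signed rules exceed the first-best welfare

The next result gives a local condition under which the optimal subsidy can be improved. It holds for any cost function.

**Proposition 3 (Local Improvement).** *Let $K\ge2$. Suppose $S$ is maximized over $\mathbb R^K$ at $z^*$ and is twice continuously differentiable near $z^*$. Let $Q=-\nabla^2S(z^*)$. For a vector $d$ with positive entries, the shortlist with high subsidies $z^*+\delta d$ and low subsidies $z^*-\delta d$ has welfare*

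$$
S(z^*)+\frac{\delta^2}{2}\Big(d'Qd-2\sum_jQ_{jj}d_j^2\Big)+o(\delta^2)\qquad\text{as }\delta\downarrow0.
$$

*If the term in parentheses is positive, the shortlist beats every subsidy vector for all small $\delta>0$.*

Randomizing around an optimum adds variance, which cannot raise welfare. Under the shortlist weights, every two subsidies are perfectly negatively correlated. No probability distribution has this property when $K\ge3$, and it makes the "variance" of $\sum_jz_j/d_j$ negative. When welfare depends mainly on that sum, negative variance raises it.

We apply this to the binary treatment of Chen and Xie. Suppose the $K$ programs are providers of one treatment, so that $Y_j=Y_0+\Delta$ for all $j\ge1$. Under a subsidy common to all providers, an individual enrolls when the subsidy exceeds a reservation level $V$. This is their selection model, with resistance $U_D$ equal to the quantile rank of $V$.

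The MTE is $\mathbb E[\Delta\mid U_D]$, and selection is *positive* if it is decreasing in $U_D$. Their first-best welfare is

$$
S^*_{\mathrm{fb}}=\mathbb E[Y_0]+\mathbb E\big[\max\{\mathrm{MTE}(U_D),0\}\big].
$$

**Proposition 4 (Exceeding the First-best under Positive Selection).** *Let $K\ge3$ and $c=0$, and let $\Delta$ be bounded and nondegenerate. Suppose individuals rank the offer $(j,t)$ by $\Delta+t+\epsilon_j$ and no treatment by $\epsilon_0$. The shocks are independent standard Gumbel variables, independent of $(Y_0,\Delta)$. Then the MTE is strictly decreasing. If it takes both signs, as it does when $\mathbb E[\Delta]=0$, then some shortlist $p$ satisfies*

$$
S(p)\ >\ S^*_{\mathrm{fb}}\ =\ \max_{z\in\mathbb R^K}S(z).
$$

The equality agrees with Proposition 7 of Chen and Xie, and it shows that provider-specific subsidies add nothing in this model. The inequality is possible because $U_D$ records only the value of the individual's favorite provider. Her second choice carries further information about $\Delta$. The shortlist uses that information, and $K+1$ ordinary subsidy arms identify the resulting welfare.

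### 4.3 Signed rules can supply almost the entire gain

Proposition 4 does not say that the improvement is large. The last result shows that it can be almost as large as possible. Define the *gain* of a policy as its welfare minus $\mathbb E[Y_0]$. The *full-information gain*, $\mathbb E[\max\{\Delta,0\}]$, is what a policy-maker who observed every treatment effect would obtain.

**Proposition 5 (Size of the Improvement).** *Let $c=0$ and $\varepsilon\in(0,1)$. There is a population with one treatment, $K=O(\varepsilon^{-6})$ providers, additive preferences, a strictly decreasing MTE and a positive full-information gain, such that:*

*(a) every subsidy vector in $\mathbb R^K$ obtains at most a share $\varepsilon$ of the full-information gain;*

*(b) a signed rule on the arms $\{0,1\}^K$ obtains at least a share $1-\varepsilon$.*

Positive selection therefore guarantees subsidies no fixed share of the gain available to identified policies. This is a statement about identification. The construction uses a very large factorial design and is not a practical proposal.

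## 5 Conclusion

When outcomes and risk attitudes are unrestricted, a finite subsidy experiment identifies exactly the signed subsidy rules among menus of lotteries over finitely many offers. For one or two programs, this justifies adopting the best arm. For three or more, the same data can support a better policy, which a linear program finds.

The characterization has limits. It excludes payments that depend on outcomes, and it assumes that preferences and outcomes do not respond to the procedure. More policies may be identified if risk attitudes are known, or if the data rule out some rankings. With known bounds on outcomes, a partially identified policy may also offer a better worst-case guarantee for particular data. Finding that policy, and estimating signed rules efficiently in large designs, are left for future work.

## Appendix A. Proofs of the Results in the Main Text

**Lemma A.1 (Distribution Functions).**

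*(a) Weights that sum to one are admissible if and only if $F_\mu$ is nondecreasing and supermodular on $\mathbb R^K$.*

*(b) Let $F$ be a nonnegative, nondecreasing, supermodular function on a finite product grid, equal to one at the top point. Then $F=F_\mu$ on the grid for some admissible weights $\mu$ on that grid.*

*Proof.* Enlarge each $T_j$, $j\ge1$, by one point below its minimum. The function $F_\mu$ vanishes when any coordinate equals an added point. Its values on $\mathbb R^K$ are obtained from those on the enlarged grid by a nondecreasing rounding of each coordinate. It is therefore enough to work on that grid.

There, $\mu_{0j}(a)$ is the backward difference of $F_\mu$ at $a$ in direction $j$. For $i,j\ge1$, $\mu_{ij}(a)$ is the mixed backward difference in directions $i$ and $j$. A function on a product of finite chains is nondecreasing and supermodular exactly when all these differences are nonnegative (Topkis, 1978). This proves (a).

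For (b), enlarge the grid in the same way and extend $F$ by zero. Each new first or mixed difference is zero, a value of $F$, or a first difference of $F$, so it is nonnegative. Let $\mu$ be the $K$-fold mixed backward difference of the extension. Summation gives $F_\mu=F$ on the grid and total weight one. Part (a) gives admissibility. ∎

**Proof of Theorem 1(a).** Call $B\subseteq A$ *upward closed* if $(j,t)\in B$ implies $(j,t')\in B$ for all $t'>t$ in $T_j$. For such a set and an offer $e=(j,t)$, define

$$
d_e(B)=\mu\{z:\ z_j=t,\ \ (k,z_k)\notin B\text{ for all }k\ne j\}.
$$

We first show that $d_e$ is nonincreasing and nonnegative. Add one offer $(i,s)$ to $B$, keeping the set upward closed. If $i=j$, then $d_e$ is unchanged. If $i\ne j$, then $d_e$ falls by

$$
\mu\{z:\ z_j=t,\ z_i=s,\ \ (k,z_k)\notin B\text{ for all }k\ne i,j\}.
$$

This is zero if $B$ contains every offer of some treatment $k\ne i,j$. Otherwise it equals $\mu_{ij}(a)\ge0$, where $a_i=s$, $a_j=t$, and $a_k$ is the largest subsidy with $(k,a_k)\notin B$. Any upward closed superset of $B$ is reached by such additions, and $d_e(A)=0$. Both claims follow.

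Let $B_u(e)$ be the set of offers that $u$ strictly prefers to $e$. It is upward closed, and (2) gives $p^\mu(u)(e)=d_e(B_u(e))\ge0$. These numbers sum to one, so $p^\mu(u)$ is a lottery.

For any upward closed $B$ and any report $u'$,

$$
p^\mu(u')(B)=\sum_{e\in B}d_e\big(B_{u'}(e)\big)\le\sum_{e\in B}d_e\big(B_{u'}(e)\cap B\big)=\mu\{z:\ (j,z_j)\in B\text{ for some }j\}.
$$

The last equality holds because an arm with an offer in $B$ is counted exactly once, at the offer in $B$ that $u'$ ranks highest.

If $B$ is an upper contour set of $u$, then $u$ chooses an offer in $B$ whenever the arm contains one. The right-hand side then equals $p^\mu(u)(B)$. This proves stochastic dominance, and hence (1). Substituting (2) into the definition of welfare gives (5), and each $S(z)$ in (5) is determined by the data. ∎

**Proof of Theorem 1(b).** Let $x_j(u)$ be the probability that $p(u)$ assigns to treatment $j$. Let $\mathcal V_j$ be the linear span of the functions $u\mapsto\mathbf 1\{D(u,z)=j\}$, $z\in\mathcal Z$.

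Step 1 proves the failure of identification when $x_j\notin\mathcal V_j$ for some $j$. Steps 2 and 3 show that, in the remaining case, $p$ is a signed subsidy rule.

*Step 1: failure of identification.* Suppose $x_j\notin\mathcal V_j$. Point evaluations span the dual of any finite-dimensional space of functions. Applying this to $\mathcal V_j+\mathbb Rx_j$ gives a finitely supported $h:\mathcal U\to\mathbb R$ with

$$
\sum_uh(u)\mathbf 1\{D(u,z)=j\}=0\ \text{ for all }z\in\mathcal Z,\qquad\sum_uh(u)x_j(u)=1. \tag{A.1}
$$

Fix an interior population. Choose a finitely supported distribution $P$ on $\mathcal U$ that gives each ranking its original probability and gives positive mass to each point in the support of $h$. This is possible because every ranking has positive probability.

Let $y_k(u)$ be the original mean of $Y_k$ given the ranking of $u$. On the support of $P$, set

$$
y_j^\lambda(u)=y_j(u)+\lambda\,\frac{h(u)}{P(u)},\qquad y_k^\lambda(u)=y_k(u)\quad(k\ne j).
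$$

For small $|\lambda|$ these numbers lie in $(0,1)$. Draw $u$ from $P$, and given $u$ draw independent binary outcomes with these means.

The choice $D(u,z)$ depends only on the ranking of $u$. By (A.1), the take-up rates and the moments $\mathbb E[Y\mathbf 1\{D=k\}\mid Z=z]$ therefore equal their original values. As outcomes are binary, the data are unchanged. Again by (A.1), the welfare of $p$ equals its value at $\lambda=0$ plus $\lambda$. Two small values of $\lambda$ give the required populations.

*Step 2: recovering the lottery.* Suppose now that $x_j\in\mathcal V_j$ for every $j$. In particular, there are real weights $\mu$ on $\mathcal Z$ with

$$
x_0(u)=\sum_z\mu(z)\mathbf 1\{D(u,z)=0\}\qquad\text{for all }u\in\mathcal U. \tag{A.2}
$$

If $u$ ranks $(0,0)$ first, every function in $\mathcal V_j$ with $j\ge1$ vanishes at $u$. Thus $x_0(u)=1$, and (A.2) gives $\sum_z\mu(z)=1$.

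We use an envelope argument in the manner of Rochet (1987). For $w\in\mathbb R^A$, define

$$
H(w)=\sup_{u'\in\mathcal U}w\cdot p(u'),\qquad G(w)=\sum_z\mu(z)\max_{0\le j\le K}w(j,z_j).
$$

The function $H$ is convex and Lipschitz. By (1), for $u\in\mathcal U$ we have $H(u)=u\cdot p(u)$, and $p(u)$ is a subgradient of $H$ at $u$. The function $G$ is continuous and piecewise linear, and $G(w)=w\cdot p^\mu(u)$ for $w$ near any $u\in\mathcal U$.

Fix $u\in\mathcal U$, and let $u_s$ be obtained by adding $s\ge0$ to $u(0,0)$. On either domain, $u_s\in\mathcal U$ for all but finitely many $s$. For almost every $s$, the derivative of $H(u_s)$ is $x_0(u_s)$. By (A.2), so is the derivative of $G(u_s)$. Hence $H(u_s)-G(u_s)$ is constant in $s$.

For large $s$, the offer $(0,0)$ is ranked first, and both $H(u_s)$ and $G(u_s)$ equal $u_s(0,0)$. It follows that $H=G$ on $\mathcal U$.

Both domains are open in $\mathbb R^A$, because membership depends only on a strict ranking. So $H$ is linear near each $u\in\mathcal U$, with gradient $p^\mu(u)$. Its subgradient there is unique, which gives $p(u)=p^\mu(u)$.

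*Step 3: admissibility.* Fix $a\in\mathcal Z^p$ and distinct $i,j$. Choose $v\in\mathbb R^{K+1}$ with $v_i+a_i=v_j+a_j=0$. For each other $k$, make $v_k+a_k$ slightly negative, so that $v_k+t>0$ for every $t>a_k$ in $T_k$. Choose these coordinates generically, so that every tie among the numbers $v_k+t$ is between one offer of $i$ and one offer of $j$.

Slightly raising $v_i$ gives one additive ranking, and slightly lowering it gives another. Let $u^+$ and $u^-$ represent them. Both belong to either domain.

Their choices differ only in arms whose two best offers under $v$ are tied. In such an arm, $u^+$ takes $i$ and $u^-$ takes $j$. The arms whose two best offers are $(i,a_i)$ and $(j,a_j)$ have total weight $\mu_{ij}(a)$.

Each tied pair is adjacent in the ranking of $u^+$. We may choose the utility gap to be $1$ for the pair $(i,a_i),(j,a_j)$, and $\eta>0$ for every other tied pair. Then (1) gives

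$$
0\le u^+\cdot\big(p^\mu(u^+)-p^\mu(u^-)\big)=\mu_{ij}(a)+O(\eta).
$$

Letting $\eta\to0$ proves (3). ∎

**Proof of Corollary 1.** Equation (6) follows from Theorem 1. The feasible set is nonempty and closed. It is bounded because the weights are mixed differences of $F_\mu$, which takes values in $[0,1]$. The maximum is therefore attained.

For the second claim, the known moments determine the welfare of every signed rule. For any other policy, Steps 2 and 3 above imply that $x_j\notin\mathcal V_j$ for some $j$. Repeat Step 1 with $Y_k=y_k^\lambda(u)$ and arbitrary real $\lambda$. The known moments are unchanged, and welfare tends to $-\infty$ with $\lambda$. ∎

**Proof of Proposition 1.** (a) If $z$ is not covered, then for some $i\ne j$ it is the only arm in the sum $\mu_{ij}(z)$. Thus $\mu(z)\ge0$. If no arm is covered, (6) is a maximum over probability distributions on $\mathcal Z$. When $K\le2$, a suitable pair of coordinates determines the whole vector, so no arm is covered.

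(b) Let $z^\circ$ be covered, and let $n\ge2$ be the number of arms. Give $z^\circ$ the weight $-\eta$, where $\eta=1/(n-1)$. Give every other arm the weight $(1+\eta)/(n-1)$. A sum in (3) that includes $z^\circ$ also includes another arm, because $z^\circ$ is covered. The weights are therefore admissible.

For each $a\in\mathcal Z$, take an additive type $u_a$ that prefers a program offer $(k,t)$ to no treatment exactly when $t>a_k$. Give these types equal probability. Type $u_a$ is untreated in arm $z$ if and only if $z\le a$.

In any linear extension of the coordinatewise order, the matrix $(\mathbf 1\{z\le a\})_{z,a\in\mathcal Z}$ is triangular with unit diagonal. By choosing the value of $Y_0$ for each type, we can therefore produce any vector $(S(z))_{z\in\mathcal Z}$. Choose $S(z^\circ)=-1$ and $S(z)=0$ otherwise. The signed rule then has welfare $\eta>0$.

In a full factorial design with $K\ge3$ and at least two levels per program, the top arm is covered. Given $i$ and $j$, lower the subsidy of a program outside $\{i,j\}$.

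(c) Let $\mu$ be admissible. If $z\ne z^H$, some program has its low subsidy in $z$. Applying (3) at $a=z$ to the other two programs gives $\mu(z)\ge0$. Applying (3) at $a=z^H$ gives $\mu(z^H)+\mu(z^{(k)})\ge0$ for each $k$.

If $\mu(z^H)\ge0$, then $\mu$ is a probability distribution. If $\mu(z^H)=-\eta<0$, subtract $2\eta$ times the weights (4). The remainder is nonnegative and has total weight $1-2\eta$. Every admissible $\mu$ is thus a convex combination of the eight arms and the shortlist. ∎

**Proof of Proposition 2.** For admissible $\mu$, let

$$
U_\mu(v)=\sum_z\mu(z)\max_{1\le j\le K}(v_j+z_j).
$$

At every $v$ without ties, (2) shows that the assignment probabilities are $\nabla U_\mu(v)$. Clearly $U_\mu(v+s\mathbf 1)=U_\mu(v)+s$.

Apply (1) to utilities equal to $v_j+t$ on the program offers. This gives

$$
U_\mu(v)\ge U_\mu(v')+\nabla U_\mu(v')\cdot(v-v')
$$

whenever $v$ and $v'$ have no ties. By continuity, $U_\mu$ is the supremum of these affine functions, so it is convex.

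Suppose the interval $[b_0,b_1]$ contains $\max_j(v_j+z_j)$ for every arm. Then

$$
U_\mu(v)=b_1-\int_{b_0}^{b_1}F_\mu(s\mathbf 1-v)\,ds, \tag{A.3}
$$

as one checks for a single arm and extends by linearity. Lemma A.1 now shows that $U_\mu$ is nondecreasing and submodular. Hence $U_\mu\in\mathcal G$.

Conversely, let $U\in\mathcal G$ and normalize $U(0)=0$. Monotonicity and the translation property make $U$ 1-Lipschitz in the supremum norm. For a positive integer $M$, define

$$
F(a)=-U(-a)/M\qquad\text{on the grid }\{0,1/M,2/M,\dots,M\}^K.
$$

This function satisfies the conditions of Lemma A.1(b). Let $\mu_M$ be the resulting weights.

Fix $R>0$, and let $\|v\|_\infty\le R$ and $M>2R$. For $s\in[R,M-R]$, the point $s\mathbf 1-v$ lies in $[0,M]^K$. Rounding it down to the grid gives

$$
\Big|F_{\mu_M}(s\mathbf 1-v)-\frac{s-U(v)}{M}\Big|\le\frac1{M^2}.
$$

Since $|U(v)|\le R$, monotonicity in $s$ gives two further bounds. The integrand in (A.3) lies in $[0,2R/M]$ for $s\in[-R,R]$. It lies in $[1-(2R+1)/M,\,1]$ for $s\in[M-R,M+R]$. Using (A.3) with $[b_0,b_1]=[-R,M+R]$, we obtain

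$$
U_{\mu_M}(v)=\frac M2+U(v)+O\Big(\frac{(1+R)^2}{M}\Big).
$$

The convex functions $U_{\mu_M}-M/2$ thus converge pointwise to $U$. When finite convex functions converge pointwise, their gradients converge at every point where they and the limit are all differentiable (Rockafellar, 1970, Theorem 24.5). This includes almost every $v$.

Since $v$ has a density and the gradients are bounded, dominated convergence gives $S(p^{\mu_M})\to\mathbb E[m(v)\cdot\nabla U(v)]$. Theorem 1 completes the proof. ∎

**Proof of Proposition 3.** Write each arm of the shortlist as $z_j=z_j^*+\delta d_js_j$, with $s_j\in\{-1,1\}$. The weights (4) give

$$
\sum_z\mu(z)s_j=\Big(1-\frac K2\Big)+\frac{K-2}{2}=0,\qquad\sum_z\mu(z)s_j^2=1,
$$

and, for $i\ne j$,

$$
\sum_z\mu(z)s_is_j=\Big(1-\frac K2\Big)+\frac{K-4}{2}=-1.
$$

Expand each term of (5) to second order around $z^*$. The welfare of the shortlist is

$$
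S(z^*)-\frac{\delta^2}{2}\Big(\sum_jQ_{jj}d_j^2-\sum_{i\ne j}Q_{ij}d_id_j\Big)+o(\delta^2),
$$

which is the stated expression. ∎

**Proof of Proposition 4.** Let $\Lambda$ be the logistic distribution function, and let $I(z)=\log\sum_{j\ge1}e^{z_j}$. Given $\Delta$, the probability of enrolling is $\Lambda(\Delta+I(z))$. Hence

$$
S(z)=\mathbb E[Y_0]+f(I(z)),\qquad f(I)=\mathbb E[\Delta\,\Lambda(\Delta+I)].
$$

Since $\Delta$ is bounded, we may differentiate under the expectation.

A common subsidy $t$ corresponds to $I=t+\log K$. At that point the reservation level $V$ has density $g(I)=\mathbb E[\Lambda'(\Delta+I)]>0$. The MTE at that point is $\tau(I)=f'(I)/g(I)$.

Reweight the distribution of $\Delta$ in proportion to $\Lambda'(\Delta+I)$. Because $\Lambda''/\Lambda'=1-2\Lambda$, the derivative $\tau'(I)$ is the covariance of $\Delta$ and $1-2\Lambda(\Delta+I)$ under the reweighted distribution. This covariance is strictly negative, since $\Delta$ is nondegenerate. The MTE is therefore strictly decreasing. It averages to $\mathbb E[\Delta]$, so it takes both signs when $\mathbb E[\Delta]=0$.

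Suppose the MTE takes both signs, and let $I^*$ be its unique zero. Then $I^*$ maximizes $f$, and $f''(I^*)=\tau'(I^*)g(I^*)<0$. Since $f(I)\to0$ as $I\to-\infty$,

$$
f(I^*)=\int_{-\infty}^{I^*}\tau(I)g(I)\,dI=\mathbb E\big[\max\{\mathrm{MTE}(U_D),0\}\big].
$$

Thus $z^*=(I^*-\log K)\mathbf 1$ maximizes $S$, and $S(z^*)=S^*_{\mathrm{fb}}$.

At $z^*$ we have $f'(I^*)=0$ and $\nabla I=\mathbf 1/K$. Therefore $Q=|f''(I^*)|\,\mathbf 1\mathbf 1'/K^2$. With $d=\mathbf 1$,

$$
d'Qd-2\sum_jQ_{jj}d_j^2=|f''(I^*)|\Big(1-\frac2K\Big)>0.
$$

Proposition 3 gives the strict inequality. ∎

**Proof of Proposition 5.** Let $\ell=\lceil2/\varepsilon\rceil$ and $r=(\ell+1)(\ell+2)/2$. By Bertrand's postulate, there is a prime $q\ge(r+1)/\varepsilon$ with $q=O(\varepsilon^{-3})$. Note that $q>\ell$. Identify the providers with the points of the plane $\mathbb F_q^2$, so that $K=q^2=O(\varepsilon^{-6})$.

*A rank function.* Associate with each point the vector of values of the $r$ monomials in two variables of degree at most $\ell$. For a set of providers $B$, let $\kappa(B)$ be the rank of their vectors over $\mathbb F_q$, divided by $r$. Then $\kappa$ is nondecreasing and submodular, takes values in $[0,1]$, and satisfies $\kappa(\emptyset)=0$. It has three further properties.

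- It is invariant under translations of the plane, because translations preserve the polynomials of degree at most $\ell$.
- Some set $B_0$ of $r$ points has $\kappa(B_0)=1$. Indeed, since $\ell<q$, no nonzero polynomial of degree at most $\ell$ vanishes on the whole plane.
- Every line $L$ has $\kappa(L)\le(\ell+1)/r=2/(\ell+2)\le\varepsilon$. Indeed, these polynomials restrict on a line to univariate polynomials of degree at most $\ell$.

*The population.* Each individual has a sign $\sigma\in\{-1,1\}$, with equal probabilities, and a set $N$ of convenient providers. If $\sigma=1$, then $N$ is a uniformly random translate of $B_0$. If $\sigma=-1$, then $N$ is uniform among the $q^2+q$ lines.

Let $\xi$ be uniform on $(0,1)$ and independent of $(\sigma,N)$. Set $Y_0=0$ and

$$
V_k=\xi+\mathbf 1\{k\notin N\},\qquad\Delta=\sigma+\frac{1/2-\xi}{q}.
$$

Individuals rank $(k,t)$ by $t-V_k$ and no treatment by $0$, breaking ties toward the lower index. On any finite set of offers, this is an additive ranking.

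The reservation level for a common subsidy is $\min_kV_k=\xi$. Thus $U_D=\xi$, and the MTE at $\xi$ is $(1/2-\xi)/q$, which is strictly decreasing. The sign of $\Delta$ is $\sigma$, so the full-information gain is $1/2$.

*Part (a).* Fix $z\in\mathbb R^K$. The second term of $\Delta$ contributes at most $1/(8q)$ to the gain. To bound the contribution of $\sigma$, condition on $\xi$.

If some $z_k$ exceeds $\xi+1$, everyone with this $\xi$ enrolls and the contribution is zero. Otherwise an individual enrolls exactly when $N$ meets $C=\{k:z_k>\xi\}$. The contribution is then $(\alpha-\beta)/2$, where $\alpha$ is the probability that a random translate of $B_0$ meets $C$, and $\beta$ is the probability that a random line meets $C$. We may assume that $C$ is nonempty.

A union bound gives $\alpha\le r|C|/q^2$. A random line $L$ contains a given point with probability $1/q$. It contains two given points with probability $1/(q^2+q)$, which is less than $1/q^2$. Hence $|L\cap C|$ has mean $|C|/q$ and variance at most its mean. Chebyshev's inequality gives $1-\beta\le q/|C|$. Therefore

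$$
\alpha-\beta\le\alpha(1-\beta)\le r/q.
$$

The gain of $z$ is at most $r/(2q)+1/(8q)\le\varepsilon/2$.

*Part (b).* On $\{0,1\}^K$, set $F(a)=1-\kappa(\{k:a_k=0\})$. Lemma A.1(b) gives admissible weights with this distribution function.

An individual is untreated in arm $z$ exactly when $z_k=0$ for all $k\in N$. By (2), the signed rule leaves her untreated with probability $1-\kappa(N)$. It therefore treats her with probability one if $\sigma=1$, and with probability at most $\varepsilon$ if $\sigma=-1$.

These probabilities do not depend on $\xi$, so the second term of $\Delta$ contributes zero. The gain is at least $(1-\varepsilon)/2$. ∎
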